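# The worst-case price of ranking distances: sharp Pitman efficiency bounds for discriminability tests under additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated measurements are useful only if they carry information about the items measured. The discriminability test looks for such information by ranking distances. We ask how much power the ranking can lose, and how far a different scoring of the ranks can repair the loss. We work with smooth additive noise of finite variance in dimension $d\ge2$, and measure power by Pitman efficiency relative to the test based on the image intraclass correlation coefficient. For isotropic item effects, we prove that the worst-case efficiency of discriminability is of exact order $d^{-2/5}$. No twice continuously differentiable score of the same ranks improves this order, even against spherically symmetric noise. Scores that are not concave, including those behind the fingerprinting index, can have limiting power below the level of the test. The loss is avoidable by changing what is ranked. For isotropic effects, ranking centered inner products gives efficiency at least $0.864(1-1/d)^2$ under every noise density in our class, and this constant is sharp for $d\ge5$. Nearly normal scores raise the guarantee arbitrarily close to $(1-1/d)^2$.

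## 1 Introduction

Any study of individual differences presupposes that its measurements can tell individuals apart. Test–retest experiments check this by measuring each item several times. In connectomics and genomics the measurements are high-dimensional and rarely Gaussian, so one wants a check that stays powerful without distributional assumptions.

Several statistics serve this purpose. The image intraclass correlation coefficient (`I2C2`) compares within-item and total sums of squares [1]. Fingerprinting records whether a replicate is the best match among several candidates [2]. Discriminability (`Discr`), proposed by Bridgeford et al. [3], records how often a replicate is closer than a measurement of another item. From two-dimensional simulations, those authors conclude that the `Discr` permutation test matches parametric tests when the parametric assumptions hold, and outperforms them otherwise. Wang et al. [4] relate these statistics in Gaussian models and compare their power by simulation. Neither paper bounds the power that ranking may lose.

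For classical rank tests such bounds are well known. The Wilcoxon test has efficiency at least $108/125=0.864$ relative to the $t$-test [5], and normal scores raise the bound to $1$ [6]. Multivariate analogues have been proved for elliptical laws [7, 8] and for laws with independent components [9]. In the other direction, two-sample tests built on nearest-neighbor graphs or spanning trees have zero Pitman efficiency [10]. These results concern other tests and do not determine where `Discr` falls.

We show that **ranking Euclidean distances can multiply the required number of items by order $d^{2/5}$, and no smooth scoring of the ranks prevents this**. In the additive model of Section 2, this paper makes four contributions.

1. It proves that `Discr` has efficiency at least $d^{-2/5}/72$ relative to `I2C2` when the item effects are isotropic or the noise is spherically symmetric.
2. It constructs, for every smooth score, spherically symmetric noise with efficiency $O(d^{-2/5})$. The constant does not depend on the score.
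3. It shows that the isotropy condition cannot be dropped. Every other item covariance makes the `Discr` test asymptotically biased under some noise.
4. Under the condition in item 1, it proves dimension-free bounds for ranks of inner products. For isotropic effects these require no symmetry of the noise.

## 2 Methods

### 2.1 Replicate-rank statistics

We observe $x_i^j\in\mathbb R^d$ for items $i=1,\dots,n$ and replicates $j=1,\dots,s$. Throughout, $d\ge2$ and $s\ge2$. A *score* is a nonconstant function $\psi\in C^2[0,1]$.

**Definition 1 (Replicate-rank statistic).** *Given a dissimilarity $\delta$, let $\hat u_i^{jj'}$ be the fraction of measurements $z$ of other items with $\delta(x_i^j,z)\le\delta(x_i^j,x_i^{j'})$. Set*
$$T_\psi=\frac1{ns(s-1)}\sum_i\sum_{j\ne j'}\psi\big(\hat u_i^{jj'}\big).$$

Unless stated otherwise, $\delta$ is Euclidean distance. The score $\psi(u)=1-u$ then gives `Discr`. The score $(1-u)^m$ estimates the probability that a replicate is closer than measurements of $m$ other items. This is the population fingerprinting index for $m+1$ items [4].

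We also use the *inner-product dissimilarity* $\delta(x,y)=-\langle x-\hat m,y-\hat m\rangle$. Here $\hat m$ is the mean measurement of $\lceil\sqrt n\rceil$ items, which are then set aside.

### 2.2 Testing for item effects

Our model is
$$x_i^j=\sqrt t\,\theta_i+\epsilon_i^j .$$
The item effects $\theta_i$ are i.i.d. with mean zero and covariance $\Gamma\ne0$. The errors are i.i.d., independent of the effects, with density $f\in\mathcal F_d$. The class $\mathcal F_d$ consists of the $C^2$ densities with mean zero, finite covariance $\Sigma$, and integrable first and second partial derivatives. Adding a common mean changes none of our statistics.

To test $t=0$ against $t>0$, we follow [3] and shuffle the item labels of the measurements. The test rejects when the statistic exceeds the $1-\alpha$ quantile of its permutation distribution. The `I2C2` test is calibrated in the same way.

### 2.3 Comparing the power of two tests

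Let $X,Y,Z$ be independent with density $f$. For the inner-product dissimilarity, put $\hat m=0$ in the following population quantities:
$$u(x,y)=\mathbb P\big(\delta(x,Z)\le\delta(x,y)\big),\qquad k(x,y)=\psi(u(x,y)),\qquad \mu(y)=\mathbb E\,k(X,y),$$
$$\bar k(x,y)=\tfrac12\big[k(x,y)+k(y,x)-\mu(x)-\mu(y)\big].$$
Define
$$S=\iint k(x,y)\,\nabla f(x)^\top\Gamma\,\nabla f(y)\,dx\,dy,\qquad V=\mathbb E\,\bar k(X,Y)^2,\qquad \tau^2=\operatorname{tr}(\Sigma^2).\tag{1}$$
Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Proposition 2.** *Fix $d$, $s$, $f$, $\psi$ and the law of $\theta_i$, and suppose $V>0$. If $t=h/\sqrt n$ with $h>0$, the power of the test based on $T_\psi$ tends to*
$$\Phi\Big(h\sqrt{\tbinom s2}\,\frac S{\sqrt V}-\Phi^{-1}(1-\alpha)\Big).$$
*The same holds for `I2C2` with $\operatorname{tr}\Gamma/\tau$ in place of $S/\sqrt V$.*

Appendix B gives the proof. When $S>0$, the Pitman efficiency relative to `I2C2` is therefore
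$$e_\psi(f)=\frac{S^2\tau^2}{V(\operatorname{tr}\Gamma)^2}.\tag{2}$$
Asymptotically, the rank test needs $n/e_\psi(f)$ items to match `I2C2` with $n$ items. We set $e_\psi(f)=0$ when $S\le0$. If $S<0$, the limiting power is below $\alpha$, and we call the test *asymptotically biased*.

We write $e_{\rm Discr}$ for the score $1-u$. A superscript "ip" indicates that inner products are ranked.

## 3 Results

### 3.1 A guarantee for discriminability

Our positive results use the following condition.

**Assumption 3 (Isotropy).** *Either $\Gamma$ is a multiple of the identity, or $f$ is spherically symmetric.*

Let $d_*=(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)\le d$ be the effective dimension of the noise.

**Theorem 4.** *Under Assumption 3, every $f\in\mathcal F_d$ satisfies*
$$e_{\rm Discr}(f)\ge\frac1{18}\Big(1-\frac1d\Big)^2d_*^{-2/5}.$$
*If also $\kappa=\operatorname{Var}(|X|^2)/\tau^2$ is finite, then*
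$$e_{\rm Discr}(f)\ge\frac{108}{125}\Big(1-\frac1d\Big)^2\frac4{4+\kappa}.$$

The proof is in Appendix C. Gaussian noise has $\kappa=2$ whatever its covariance. Under Assumption 3, a large loss therefore requires errors whose magnitude varies much more than that of Gaussian errors.

### 3.2 No score improves the order

Such errors do produce a loss of order $d^{2/5}$.

**Theorem 5.** *There is an absolute constant $C$ such that the following hold for every $d\ge2$ and every $\Gamma\neq0$.*

*(i) There is a spherically symmetric $f_d\in\mathcal F_d$ with $e_\psi(f_d)\le Cd^{-2/5}$ simultaneously for all concave nonincreasing scores $\psi$.*

*(ii) For every other score, there is a spherically symmetric $f\in\mathcal F_d$ under which the test is asymptotically biased.*

The proof is in Appendix D. For large $d$, the density in (i) places a fraction $p$ of the errors on a thin distant shell. The ranks of the remaining measurements are nearly fixed by their norms, while ranks within the shell depend on direction. The resulting efficiency is $O(p^2+1/(dp^3))$, and we take $p=d^{-1/5}$.

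**Corollary 6.** *For $\Gamma=I$ and every $d\ge2$,*
$$\frac1{72}\,d^{-2/5}\le\inf_{f\in\mathcal F_d}e_{\rm Discr}(f)\le\sup_\psi\inf_{f\in\mathcal F_d}e_\psi(f)\le C\,d^{-2/5}.$$
*The same holds for every $\Gamma\ne0$ if the infima are restricted to spherically symmetric densities.*

This follows directly from Theorems 4 and 5. Thus `Discr` is minimax among these tests up to an absolute constant, even when the score may depend on $d$.

Part (ii) covers the fingerprinting scores $(1-u)^m$ with $m\ge2$. By equation (4) below, a small item effect can push the population fingerprinting index *below* its chance value $1/(m+1)$.

### 3.3 Isotropy cannot be dropped

**Proposition 7.** *If $\Gamma$ is not a multiple of the identity, there is an $f\in\mathcal F_d$ under which the `Discr` test is asymptotically biased.*

This is also proved in Appendix D. With Theorem 4, it shows that `Discr` has positive efficiency under all $f\in\mathcal F_d$ exactly when the item covariance is isotropic.

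### 3.4 Ranking inner products removes the dimensional loss

Seen from $x$, Euclidean distance orders the points $y$ by $|y|^2-2\langle x,y\rangle$. Removing the first term changes the worst case.

**Theorem 8.** *Under Assumption 3, the following hold.*

*(i) Every $f\in\mathcal F_d$ satisfies*
$$e^{\rm ip}_{\rm Discr}(f)\ge\frac{108}{125}\Big(1-\frac1d\Big)^2 .$$
*For $\Gamma=I$ and $d\ge5$, the right side equals the infimum over $\mathcal F_d$.*

*(ii) For every $\varepsilon>0$ there is a $\gamma\in(0,1/2)$, independent of $d$ and $f$, such that the score $\psi(u)=-\Phi^{-1}(\gamma+(1-2\gamma)u)$ satisfies*
$$e^{\rm ip}_\psi(f)\ge(1-\varepsilon)\Big(1-\frac1d\Big)^2 .$$

The proof is in Appendix E. Under standard Gaussian noise no score has efficiency above $1$ (Appendix B.1). Hence, for $\Gamma=I$, the best worst-case efficiency tends to $1$ as $d\to\infty$ when inner products are ranked, and to $0$ when distances are ranked.

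## 4 Discussion

A replicate-rank test involves two choices: the dissimilarity and the score. Under isotropy, our results support the score chosen in [3]. The linear score has the best worst-case order, and it avoids the bias that fingerprinting scores can suffer. The room for improvement lies in the dissimilarity.

The constants $108/125$ and $1$ come from the univariate inequalities of Hodges and Lehmann [5] and Chernoff and Savage [6]. For the latter we use a Cauchy–Schwarz argument in the spirit of Gastwirth and Wolff [11]. The new ingredients are the slope identities (6) and (9), the rank perturbation inequality of Lemma 9, and the least favorable noise laws. The slope identities allow the univariate inequalities to be applied without the elliptical or product structure used in [7–9]. Those papers compare against the Wilks and Hotelling tests, so their constants are not directly comparable with ours.

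**Limitations.** Pitman efficiency lets $n\to\infty$ with $d$ and $s$ fixed, so our results do not describe studies with $d\gg n$. The constant in Theorem 5 is not optimized, and the theorem gives an order of growth rather than a numerical loss at a given dimension. It covers the statistics of Definition 1, not every function of the matrix of ranks. We prove no guarantee for inner products outside Assumption 3. Finally, items that differ only in their noise distributions fall outside the additive model.

**Conclusion.** For isotropic additive item effects, $d^{-2/5}$ is the exact order of the best efficiency guarantee available from smoothly scored Euclidean replicate ranks. Discriminability attains this order, and its inner-product version has a guarantee that does not decay with dimension.

## Appendix A. Classical Tools

We use four published results.

**(A1)** A density $g$ on $\mathbb R$ with standard deviation $\sigma$ satisfies $\int g^2\ge 3/(5\sqrt5\,\sigma)$ [5].

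**(A2)** For $0\le g\in L^2(\mathbb R)$, let $Mg(a)$ be the supremum of the averages of $g$ over intervals with endpoint $a$. Each of the two one-sided maximal operators has $L^2$ norm at most $2$ [12]. Hence $\|Mg\|_2\le2^{3/2}\|g\|_2$.

**(A3)** Consider a sum of $O(n)$ uniformly bounded variables with a dependency graph of bounded degree. After centering and division by $\sqrt n$, it is asymptotically normal whenever its variance converges [13].

**(A4)** Suppose a statistic, evaluated at two independent random permutations of the data, converges jointly to two independent copies of a continuous law. Then its permutation distribution converges in probability to that law [14].

## Appendix B. Population and Sample Statistics

### B.1 Elementary facts

Given $X$, the rank $u(X,Y)$ is uniform on $[0,1]$. Hence $\mathbb E\,\bar k(x,Y)=0$ for almost every $x$. Symmetrization does not increase the $L^2$ norm, so with $U$ uniform,
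$$V\le\mathbb E\big(k(X,Y)-\mu(Y)\big)^2\le\operatorname{Var}\psi(U).\tag{3}$$

Since $\int\nabla f=0$, we may replace $k$ by $\bar k$ in the definition of $S$. Thus $S\ne0$ implies $V>0$.

If $f$ is spherically symmetric, the matrix $\iint k(x,y)\nabla f(x)\nabla f(y)^\top$ commutes with all orthogonal matrices, so it is a multiple of $I$. Then $S/\operatorname{tr}\Gamma$ does not depend on $\Gamma$. We may therefore take $\Gamma=I$ in the proofs of Theorems 4, 5 and 8.

For standard Gaussian $f$ and $\Gamma=I$, we have $S=\mathbb E[\bar k(X,Y)\langle X,Y\rangle]\le\sqrt{Vd}$ and $\tau^2=d$. The efficiency is then at most $1$ for either dissimilarity.

### B.2 Proof of Proposition 2

For inner products, $\hat m\to0$ in probability and only $o(n)$ items are set aside. By conditioning and passing to subsequences, we may treat $\hat m$ as a deterministic sequence tending to zero.

Let $f_t$ be the density of one measurement and $p_t$ the joint density of two replicates. Define $u_n,k_n,\mu_n,\bar k_n$ as in Section 2.3, using $f_t$ and the current center. Since $f_t\to f$ in $L^1$, these functions converge boundedly almost everywhere to $u,k,\mu,\bar k$. Write $\bar\psi=\int_0^1\psi$.

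*Step 1: the mean.* Put $q_\theta=t^{-1/2}\big(f(\cdot-\sqrt t\theta)-f\big)$. Then $\|q_\theta\|_1\le|\theta|\,\|\nabla f\|_1$ and $q_\theta\to-\theta^\top\nabla f$ in $L^1$. By dominated convergence,
$$\frac{p_t(x,y)-f_t(x)f_t(y)}t=\operatorname{Cov}_\theta\big(q_\theta(x),q_\theta(y)\big)\longrightarrow\nabla f(x)^\top\Gamma\nabla f(y)\quad\text{in }L^1.$$
The mean of $k_n$ under $f_t\otimes f_t$ is $\bar\psi$. Therefore
$$\mathbb E\,k_n(x_1^1,x_1^2)-\bar\psi=\mathbb E\,\bar k_n(x_1^1,x_1^2)=tS+o(t).\tag{4}$$

*Step 2: linearization.* Label the measurements $1,\dots,N=ns$. Let $\Pi$ be any fixed partition of the labels into blocks of size $s$. Write $\operatorname{ave}_\Pi$ for the average over ordered pairs $a\ne b$ in a common block. We claim that, uniformly in $\Pi$,
$$T_\psi(\Pi)=\bar\psi+\operatorname{ave}_\Pi\bar k_n(x_a,x_b)+o_p(n^{-1/2}).\tag{5}$$

Each empirical rank differs from $u_n(x_a,x_b)$ by an error of mean square $O(1/n)$. Taylor's theorem gives
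$$T_\psi(\Pi)=\operatorname{ave}_\Pi\Big[k_n(x_a,x_b)+\frac1N\sum_c\ell(x_a,x_b,x_c)\Big]+O_p(1/n),$$
where $\ell(x,y,z)=\psi'(u_n(x,y))\big[\mathbb 1\{\delta(x,z)\le\delta(x,y)\}-u_n(x,y)\big]$. Integrating $(x,y)$ against $f_t\otimes f_t$ gives
$$\int f_t(x)\int_{u_n(x,z)}^1\psi'(v)\,dv\,dx-\int_0^1v\psi'(v)\,dv=\bar\psi-\mu_n(z).$$
So (5) follows if the average of $r_{abc}=\ell(x_a,x_b,x_c)-\bar\psi+\mu_n(x_c)$ has second moment $o(1/n)$.

The kernel $r$ is bounded and has mean zero in its third argument. Hence $\mathbb E\,r_{abc}r_{a'b'c'}=0$ unless each of $c,c'$ shares a true item with one of the other five labels. There are $O(n^3)$ such terms. In all but $O(n^2)$ of them, $(x_a,x_b)$ is independent of the other four measurements. Its law is $p_t$ or $f_t\otimes f_t$, so such a term is $O(t)$ by Step 1. The second moment is thus $O(t/n+1/n^2)$, which proves (5).

*Step 3: the limit.* Let $\Pi_0$ be the true partition, and let $\Pi_1,\Pi_2$ be independent uniformly random partitions. Any two of them share $O(1)$ within-block pairs in expectation. Condition on the partitions and put $W_r=\sqrt n\operatorname{ave}_{\Pi_r}\bar k_n(x_a,x_b)$. By (4), the three means tend to $hS,0,0$.

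Each summand shares an item with $O(1)$ others. The law of any four distinct measurements tends to $f^{\otimes4}$ in total variation. Under the product law, values of $\bar k$ at distinct unordered pairs are uncorrelated, by B.1. Hence the covariance matrix of $(W_0,W_1,W_2)$ tends to $V\binom s2^{-1}I_3$. These limits hold in probability over the partitions.

Joint normality follows by applying (A3) to linear combinations. Then (A4) identifies the limiting critical value, and the power formula follows.

*Step 4: `I2C2`.* The total sum of squares is permutation invariant, so the `I2C2` test is equivalent to the test based on $\operatorname{ave}_\Pi\langle x_a,x_b\rangle$. Expanding the inner product gives
$$\operatorname{ave}_{\Pi_r}\langle x_a,x_b\rangle=\operatorname{ave}_{\Pi_r}\langle\epsilon_a,\epsilon_b\rangle+t\operatorname{tr}\Gamma\cdot\mathbb 1\{r=0\}+o_p(n^{-1/2}).$$
The terms $\langle\epsilon_a,\epsilon_b\rangle$ at distinct unordered pairs are uncorrelated and have variance $\tau^2$. Apply Step 3 to truncated and recentered errors. After scaling by $\sqrt n$, the truncation error has arbitrarily small variance, uniformly in $n$. This gives the stated limit. ∎

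## Appendix C. The Guarantee for `Discr`

Here $\Gamma=I$ and $\psi(u)=1-u$. Let $g_x$ be the density of $|x-Y|^2$, and put $J(x)=\int g_x^2$.

### C.1 The slope

We first show that
$$S=2(d-1)\,\mathbb E J(X).\tag{6}$$
By (4), $S$ is the derivative at $t=0$ of
$$\mathbb P\big(|X-Y|<|X-Z-\sqrt t(\theta_2-\theta_1)|\big).$$
The density of $Z+\sqrt t(\theta_2-\theta_1)$ is $f+t\Delta f+o(t)$ in $L^1$. With $q_x$ the density of $|x-Y|$, it follows that
$$S=\mathbb E\int_0^\infty q_X(r)\int_{|z-X|>r}\Delta f(z)\,dz\,dr .$$

Now $q_x(r)$ is the integral of $f$ over the sphere of radius $r$ about $x$. The divergence theorem and $\int\Delta f=0$ show that the inner integral equals $(d-1)q_x(r)/r-q_x'(r)$. Also $q_x(0)=0$, and $q_x(r)\to0$ along some sequence $r\to\infty$. The integral over $r$ is therefore $(d-1)\int q_x(r)^2\,dr/r$. Substituting $q_x(r)=2r\,g_x(r^2)$ proves (6). The same calculation shows that $J(x)$ is finite.

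### C.2 How far a perturbation can move ranks

The next inequality is the source of the exponent $2/5$.

**Lemma 9.** *Let $A,B$ be random variables with continuous distribution functions $F,G$, and let $A$ have density $g\in L^2$. Put $\rho=\big(\int g^2\big)\|A-B\|_2$. Then*
$$\mathbb E\big(F(A)-G(B)\big)^2\le2^{13/5}\rho^{6/5}.$$

*Proof.* Let $D=|F(A)-F(B)|$. Both $F(A)$ and $G(B)$ are uniform, and $G(B)$ is monotonically coupled with $F(B)$. The monotone coupling minimizes $L^2$ distance, so $\|G(B)-F(B)\|_2\le\|D\|_2$. The left side of the lemma is thus at most $4\,\mathbb ED^2$.

Cauchy–Schwarz gives $D^2\le|A-B|\int g^2$, so $\mathbb ED^4\le\rho^2$.

We also have $D\le Mg(A)\,|A-B|$. By (A2), $\mathbb E\,Mg(A)=\int g\,Mg\le2^{3/2}\int g^2$. Hölder's inequality gives
$$\mathbb ED^{2/3}\le\big(\mathbb E\,Mg(A)\big)^{2/3}\big(\mathbb E|A-B|^2\big)^{1/3}\le(2^{3/2}\rho)^{2/3}.$$
A second use of Hölder's inequality yields
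$$\mathbb ED^2\le(\mathbb ED^{2/3})^{3/5}(\mathbb ED^4)^{2/5}\le2^{3/5}\rho^{6/5}.\qquad∎$$

### C.3 Proof of Theorem 4

Put $j=\tau\,\mathbb EJ(X)$. By (2) and (6),
$$e_{\rm Discr}=4(1-1/d)^2\,j^2/V.\tag{7}$$
The conditional mean minimizes squared error. So (3) gives $V\le\mathbb E\big(u(X,Y)-u(x_0,Y)\big)^2$ for every fixed $x_0$.

Given $X=x$, apply Lemma 9 to $A=|Y|^2-2\langle x_0,Y\rangle$ and $B=|Y|^2-2\langle x,Y\rangle$. Here $\|A-B\|_2^2=4(x-x_0)^\top\Sigma(x-x_0)$. Averaging over $X$ with Jensen's inequality gives
$$V\le2^{13/5}\Big[2J(x_0)\big(\tau^2+x_0^\top\Sigma x_0\big)^{1/2}\Big]^{6/5}.$$
By Hölder's inequality,
$$\mathbb E\big[J(X)^{2/3}(\tau^2+X^\top\Sigma X)^{1/3}\big]\le(\sqrt2\,j)^{2/3}.$$
Some $x_0$ therefore makes the square bracket in the bound on $V$ at most $2^{3/2}j$. Hence $V\le2^{22/5}j^{6/5}$, and (7) gives
$$e_{\rm Discr}\ge(1-1/d)^2(j/8)^{4/5}.$$

It remains to bound $j$. A density $g$ on $[0,\infty)$ with mean $m$ satisfies
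$$\tfrac23\le\int_0^\infty g(a)\Big(1-\frac a{3m}\Big)_+da\le\Big(m\int g^2\Big)^{1/2}.$$
The mean of $g_x$ is $|x|^2+\operatorname{tr}\Sigma$. By Jensen's inequality, $\mathbb EJ(X)\ge2/(9\operatorname{tr}\Sigma)$, so $j\ge\frac29d_*^{-1/2}$. The first bound follows because $36^{4/5}<18$.

For the second bound, note that $\mathbb E\operatorname{Var}(|X-Y|^2\mid X)=(4+\kappa)\tau^2$. By (A1) and Jensen's inequality, $j^2\ge9/(125(4+\kappa))$. Insert this and $V\le1/12$ into (7). ∎

## Appendix D. Least Favorable Noise

Throughout, $\omega,\omega'$ are independent and uniform on the unit sphere.

### D.1 Proof of Theorem 5(i)

For $d$ below any fixed threshold, take Gaussian noise and use B.1. So assume that $d$ exceeds a large absolute constant. All constants $C$ below are absolute.

*The density.* Set
$$p=d^{-1/5},\qquad L=p^{-1/2},\qquad \eta=L/d.$$
Let $\zeta$ have a fixed smooth density $g$ supported in $[0,1]$, with $\int g'^2/g<\infty$. Let $X=R\omega$, where $R$ is independent of $\omega$ and is drawn as follows:

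- with probability $1-p$, $R=1+\zeta$ (the *bulk*);
- with probability $p$, $R=L+\eta\zeta$ (the *shell*).

The density $f_d$ of $X$ lies in $\mathcal F_d$, and $\tau^2=(\mathbb ER^2)^2/d\le C/d$.

Where $f_d>0$, we have $-\nabla f_d/f_d=\lambda(R)\omega$. In the bulk, $\lambda=(d-1)/R-g'(\zeta)/g(\zeta)$. In the shell, the second term is divided by $\eta$. Thus
$$\mathbb E[\lambda^2\mid\text{bulk}]\le Cd^2,\qquad \mathbb E[\lambda^2\mid\text{shell}]\le Cd^2p,\qquad\mathbb E|\lambda|\le\mathbb E[R|\lambda|]\le Cd.$$

Write $Y=R'\omega'$ and $W=\langle\omega,\omega'\rangle$. The variable $W$ is symmetric and independent of $(R,R')$. It has variance $1/d$, and its density at $z$ is at most $\sqrt d\,e^{-(d-3)z^2/2}$. Put $A=R'^2-2RR'W$, and let $F_R$ be its distribution function given $R$. Then
$$u(X,Y)=F_R(A),\qquad S=\mathbb E\big[\psi(F_R(A))\,\lambda(R)\lambda(R')\,W\big].$$

*The score.* Adding a constant, assume $\psi(1-p/2)=0$. Set
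$$w=|\psi'(1-p/2)|,\qquad v^2=\frac1p\int_{1-p}^1\psi^2 .$$
We have $v>0$, since $\psi$ is concave, nonincreasing and nonconstant. Concavity gives $|\psi(1-p/2+z)|\ge wz$ for $0\le z\le p/2$, and hence $w\le5v/p$. On $[0,1-p/2]$, both $|\psi'|$ and $|\psi|$ are at most $w$.

*The geometry.* Put $a_R=4+4R$. If $Y$ is in the bulk, then $A\le a_R$. If $Y$ is in the shell and $W\le1/4$, then $A\ge L(L-1)/2>a_R$. Therefore
$$1-p\le F_R(a_R)\le1-p/2 .$$

We claim that $F_R$ is $C$-Lipschitz on $(-\infty,a_R]$. First consider the event that $Y$ is in the bulk and $W\le1/(2R)$. Here $\partial A/\partial R'\ge1$, so conditioning on $W$ shows that this event contributes at most $\|g\|_\infty$ to the density of $A$. Every other outcome with $A\le a_R$ has $W>1/(4L)$. On that range the density of $W$ is at most $\sqrt d\,e^{-(d-3)/(32L^2)}\le1$, and $|\partial A/\partial W|\ge2$. Conditioning on $R'$ bounds this contribution by $1$, which proves the claim.

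*Upper bound on the slope.* Suppose first that $Y$ is in the bulk. Since $\mathbb EW=0$, we may subtract $\psi(F_R(R'^2))$ inside the expectation defining $S$. The difference is at most $CwR|W|$ in absolute value. This part of $S$ is therefore at most $Cw\cdot d\cdot d\cdot d^{-1}\le Cvd/p$.

Now suppose that $Y$ is in the shell. Given $R$, the rank $F_R(A)$ is uniform, and a shell point can have rank below $1-p$ only if $W>1/4$. Hence
$$\mathbb E\big[\psi(F_R(A))^2\,\mathbb 1\{Y\in\text{shell}\}\mid R\big]\le pv^2+pw^2\,\mathbb P(W>1/4)\le2pv^2 .$$
Also $\mathbb E[\lambda(R')^2W^2\,\mathbb 1\{Y\in\text{shell}\}]\le Cp^2d$. Cauchy–Schwarz and $\mathbb E|\lambda(R)|\le Cd$ bound this part of $S$ by $Cv(pd)^{3/2}$. Altogether,
$$S\le Cv\big(d/p+(pd)^{3/2}\big).$$

*Lower bound on the variance.* By spherical symmetry, $\mu$ depends only on the radius. Given $(R,R')$, both $k(X,Y)$ and $k(Y,X)$ are nondecreasing in $W$, so their conditional covariance is nonnegative. Thus
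$$V\ge\tfrac14\,\mathbb E\operatorname{Var}\big(k(X,Y)\mid R,R'\big).$$

Take $X$ in the bulk and $Y$ in the shell. Now $A\ge L(L-4)>a_R$ for every $W$. So, given $R$ and this event, $F_R(A)$ is uniform on $[1-p,1]$ and $k=k(X,Y)$ has second moment $v^2$.

By symmetry of $W$, there is an $m\in[L^2,(L+\eta)^2]$ with $F_R(m)=1-p/2$. Put $z_0=(R'^2-m)/(2RR')$, so that $|z_0|\le2\eta$. Then $k\ge0$ when $W\ge z_0$, and $k\le0$ when $W\le z_0$. Given $(R,R')$, each of these events has probability at least $1/2-2\eta\sqrt d\ge1/4$.

Cauchy–Schwarz now gives $\mathbb E[k\mid R,R']^2\le\frac34\mathbb E[k^2\mid R,R']$. Consequently
$$V\ge p(1-p)v^2/16 .$$

Substituting the two bounds into (2) cancels $v$, the only quantity that depends on the score:
$$e_\psi(f_d)\le C\,\frac{d^2/p^2+p^3d^3}{p\,d^3}=C\Big(\frac1{dp^3}+p^2\Big)=2Cd^{-2/5}.\qquad∎$$

### D.2 A small core inside a thin shell

Theorem 5(ii) and Proposition 7 use a common construction. Fix $0<p\le a$ and $0\le q\le1-a$, and a smooth even function $\beta$ on the unit sphere. Let $\xi\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$ be independent of each other and of $\omega$. Let $f_\eta\in\mathcal F_d$ be the mixture of four components:

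- the *core* $\eta\xi$, with mass $p$;
- the *shell* $e^{\eta(\zeta+\beta(\omega))}\omega$, with mass $q$;
- a fixed smooth spherical density supported in $\{1/4<|x|<1/2\}$, with mass $a-p$;
- a fixed smooth spherical density supported in $\{2<|x|<3\}$, with mass $1-a-q$.

Expand (1) over pairs of components and let $\eta\to0$. For a component density $g$, the vector $-\eta\nabla\log g$ equals $\xi$ for the core and tends to $\zeta\omega$ in $L^1$ for the shell. For the fixed components, $\eta\|\nabla g\|_1\to0$. Since $k$ is bounded, only the core and the shell contribute to $\lim\eta^2S$.

The rank $u(X,Y)$ has the following almost sure limits, where primes denote independent copies.

- If both points are in the core, the limit is $p\,u_G(\xi,\xi')$. Here $u_G$ is the rank function of standard Gaussian noise.
- If $X$ is in the core and $Y$ is in the shell, then $|X-Y|=1+\eta Q+o(\eta)$ with $Q=\zeta+\beta(\omega)-\langle\xi,\omega\rangle$. The limit is $a+qH_\xi(Q)$, where $H_\xi$ is the distribution function of $Q$ given $\xi$.
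- If $X$ is in the shell, then $X\to\omega$. Let $Z_0$ follow the weak limit of $f_\eta$. For $Y$ in the shell, the limit is the $Z_0$-probability that $|\omega-Z_0|\le|\omega-\omega'|$. For $Y=\eta\xi$, it is $\mathbb P(|\omega-Z_0|<1)+p\,\Phi(-\langle\xi,\omega\rangle)$.

Neither limit in the last case involves the variable $\zeta$ of $X$. Those terms therefore vanish, because $\mathbb E\zeta=0$. By dominated convergence,
$$\lim_{\eta\to0}\eta^2S=p^2\,\mathbb E\big[\psi(p\,u_G(\xi,\xi'))\,\xi^\top\Gamma\xi'\big]+pqB,\qquad B=\mathbb E\big[\psi(a+qH_\xi(Q))\,\zeta\,\xi^\top\Gamma\omega\big].\tag{8}$$
As $p\to0$, the first term is $-p^3\psi'(0)S_G+O(p^4)$, where $S_G$ is the slope of `Discr` under standard Gaussian noise. The number $B$ does not depend on $p$. So if $qB<0$, choosing $p$ small and then $\eta$ small gives $S<0$.

*Proof of Theorem 5(ii).* Take $\beta=0$, so that $f_\eta$ is spherically symmetric, and take $\Gamma=I$. A score that is not both concave and nonincreasing has $\psi'(0)>0$, or has $\psi''>0$ on some interval.

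If $\psi'(0)>0$, take $q=0$. By (6), $S_G>0$, so the limit (8) is negative for small $p$.

Otherwise choose $[a,a+q]\subset(0,1)$, with $q>0$, on which $\psi''>0$. Put $W=\langle\xi,\omega\rangle$, so that $Q=\zeta-W$. Gaussian integration by parts in $\zeta$ gives
$$B=q\,\mathbb E\big[\psi'(a+qH_\xi(Q))\,H_\xi'(Q)\,W\big].$$
Given $\xi\neq0$, the variable $W$ is symmetric. Hence $H_\xi'$ is even and positive, and $m_\xi(r)=\mathbb E[W\varphi(r+W)\mid\xi]$ is odd and negative for $r>0$. Therefore
$$B=q\,\mathbb E\int_0^\infty\big[\psi'(a+qH_\xi(r))-\psi'(a+qH_\xi(-r))\big]H_\xi'(r)\,m_\xi(r)\,dr<0.\qquad∎$$

*Proof of Proposition 7.* Take $\psi(u)=1-u$, $a=q=1/2$, and $\beta(\omega)=\omega^\top\Gamma\omega$. With $Q'=\zeta'+\beta(\omega')-\langle\xi,\omega'\rangle$,
$$B=-q\,\mathbb E\big[\mathbb 1\{Q\ge Q'\}\,\zeta\,\xi^\top\Gamma\omega\big].$$
Condition on $\omega,\omega'$. Then $Q-Q'$ is normal with mean $z=\beta(\omega)-\beta(\omega')$ and variance $\sigma^2=2+|\omega-\omega'|^2$. Its covariances with the independent variables $\zeta$ and $\xi^\top\Gamma\omega$ are $1$ and $-(\omega-\omega')^\top\Gamma\omega$.

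Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Two Gaussian integrations by parts give
$$B=q\,\mathbb E\big[(\omega-\omega')^\top\Gamma\omega\;\varphi_\sigma'(z)\big]=\frac q2\,\mathbb E\big[z\,\varphi_\sigma'(z)\big].$$
The second equality follows by exchanging $\omega$ with $\omega'$ and averaging. Since $\Gamma$ is not a multiple of $I$, we have $z\ne0$ with positive probability. Thus $B<0$. ∎

## Appendix E. Ranks of Inner Products

We prove Theorem 8, taking $\Gamma=I$. For $x\ne0$, let $G_x$ and $g_x$ now denote the distribution function and density of $-\langle x,Y\rangle$. Its standard deviation is $\sigma_x=(x^\top\Sigma x)^{1/2}$. Jensen's inequality gives $\mathbb E\,\sigma_X^{-1}\ge1/\tau$.

*The slope.* Put $w=-\psi'$ and $K(x)=\int w(G_x)\,g_x^2$. Because $\nabla f$ is integrable, $g_x$ is continuous and bounded by $\|\nabla f\|_1/|x|$. Since $k(x,y)=\psi(G_x(-\langle x,y\rangle))$, integration by parts gives
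$$\int k(x,y)\nabla f(y)\,dy=-K(x)\,x .$$
Moreover, $K(r\omega)=K(\omega)/r$. Passing to polar coordinates and integrating by parts in $r$, we obtain
$$S=-\int_{|\omega|=1}K(\omega)\int_0^\infty r^{d-1}\partial_rf(r\omega)\,dr\,d\omega=(d-1)\,\mathbb EK(X).\tag{9}$$

*The bound in (i).* Here $w=1$, so (A1) gives $K(x)\ge3/(5\sqrt5\,\sigma_x)$. Hence $S\tau\ge3(d-1)/(5\sqrt5)$. By (3), $V\le1/12$, and (2) gives the bound.

*Sharpness.* Let $d\ge5$, and let $P$ be the projection onto a five-dimensional subspace. Take $X=\omega+\eta\xi$, where $\omega$ is uniform on the unit sphere of that subspace and $\xi\sim\mathcal N(0,I_d)$ is independent of it. This law has a density in $\mathcal F_d$.

A coordinate of $\omega$ in the subspace has density $\frac34(1-z^2)_+$, whose square integrates to $3/5$. Convolution with a probability law does not increase the $L^2$ norm, so $K(x)\le3/(5|Px|)$. The function $1/|x|$ is superharmonic on $\mathbb R^5$, so $\mathbb E|PX|^{-1}\le1$. Thus $S\le\frac35(d-1)$.

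As $\eta\to0$, we have $\tau^2\to1/5$. The rank $u(X,Y)$ converges almost surely to a function of $\langle\omega,\omega'\rangle$. This limit is symmetric in the two points and is uniform given either one, so $V\to1/12$. Therefore
$$\limsup_{\eta\to0}e^{\rm ip}_{\rm Discr}\le\Big(1-\frac1d\Big)^2\cdot\frac9{25}\cdot\frac15\cdot12=\frac{108}{125}\Big(1-\frac1d\Big)^2 .$$

*The bound in (ii).* Put $H(u)=\varphi(\Phi^{-1}(u))$. If $A$ has distribution function $G_x$, then $N=\Phi^{-1}(G_x(A))$ is standard normal, and
$$\int H(G_x(a))\,da=\int\mathbb E\big[N\,\mathbb 1\{A>a\}\big]\,da=\operatorname{Cov}(A,N)\le\sigma_x .$$
By Cauchy–Schwarz,
$$\Big(\int_0^1\sqrt{wH}\Big)^2=\Big(\int\sqrt{w(G_x)}\,g_x\,\sqrt{H(G_x)}\Big)^2\le K(x)\,\sigma_x .$$
For the stated score, $\operatorname{Var}\psi(U)\le1$. Combining (2), (3) and (9) gives
$$e_\psi^{\rm ip}(f)\ge\Big(1-\frac1d\Big)^2\Big(\int_0^1\sqrt{wH}\Big)^4 .$$
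The integral depends only on $\gamma$. As $\gamma\to0$, we have $wH\to1$ pointwise on $(0,1)$. By Fatou's lemma its lower limit is at least $1$, which proves (ii). ∎
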